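# Approximate Maximum Flows in Generalized Processing Networks with Cycles

Claude

*Autonomous unpublished manuscript*

In a generalized processing network, each edge may carry at most a prescribed fraction of the flow that leaves its tail. Holzhauser, Krumke, and Thielen approximate a maximum flow within a factor $1-\varepsilon$ in $\mathcal O(\varepsilon^{-2}m^2\log m)$ time if the graph has $m$ edges and is acyclic. We give a randomized algorithm for *arbitrary* directed graphs that violates no constraint and uses $\varepsilon^{-2}m^2\operatorname{polylog}(mUH/\varepsilon)$ arithmetic operations. Here, $U$ bounds the capacities and the reciprocals of the ratios. The *horizon* $H$ is the expected number of steps in which the best splitting rule brings flow from the worst node to the sink. The horizon can be exponential, but the bound is nearly quadratic whenever $U$ and $H$ are polynomial and $\varepsilon$ is fixed. On sparse graphs, it is then polynomially smaller than the bounds for general linear programming. The method extends to packing constraints, to minimum cost flows with positive costs and an $\varepsilon$-loss in value, and to discounted Markov decision processes with many non-negative constraints, met up to relative error $\varepsilon$. It rests on a structural theorem: the $j$-th singular value of the map from relative changes of the splitting rule to relative changes of the node throughputs is at most $8n/j$ in every network with $n$ nodes.

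## 1 Introduction

Many production processes feed a part of their output back to an earlier stage. Unconverted material returns to a reactor, and defective parts return to an assembly line. In a traditional network, such cycles can be canceled without changing the flow value. In a processing network they cannot, since the flow ratios may force material to circulate many times before it reaches the sink.

The approximation scheme of Holzhauser et al. (2017) does not cover this situation. It computes about $m/\varepsilon^2$ cheapest flow distribution schemes, each in a single pass over a topological order. With cycles, each of these subproblems becomes a stochastic shortest path problem, and no such pass is available.

We show that cycles nevertheless cost only a polylogarithmic factor in the size, the numbers, and the horizon of the instance. Our algorithm follows a central path with about $\sqrt m$ Newton steps. The Newton systems are not Laplacian systems, and they may be badly conditioned. We prove that, in suitable coordinates, only about $\sqrt m$ directions cause the worst of this conditioning. Each system can then be solved by evaluating about $\sqrt m$ flows on a *fixed* scheme, and each evaluation takes nearly linear time.

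### 1.1 Previous Work

Networks with exact ratios go back to Schaefer (1978) and Koene (1982). The model with upper bounds is due to Holzhauser et al. (2017), and we follow the terminology of Holzhauser (2016, Chapter 6). Holzhauser and Krumke (2016) added costs and packing constraints to the scheme for acyclic graphs, using the framework of Garg and Könemann (2007). For $r$ constraints with $N$ non-zero coefficients, they maximize the flow value in $\mathcal O(\varepsilon^{-2}rN\log r)$ time.

For sparse graphs with cycles, the best bounds we know come from general linear programming (Cohen et al., 2019; Jiang et al., 2021). They depend only logarithmically on $1/\varepsilon$, but their exponent in $m$ is at least $\max\{\omega,\,2+1/18\}$, where $\omega$ is the matrix multiplication exponent. Linear programming was recently shown by OpenAI to be strongly polynomial, with a much larger exponent (see Li et al., 2026). For Markov decision processes with long horizons, van den Brand et al. (2021) obtain nearly linear time on dense instances with many actions, but their bound contains the number of states to the power $2.5$. Graur et al. (2026) review further running times.

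Several of our tools are known. Daitch and Spielman (2008) combined interior point methods with Laplacian solvers. This approach does not transfer directly, since even mild generalizations of Laplacian systems are as hard as general ones (Kyng and Zhang, 2017). Working in the coordinates of a policy is familiar from natural policy gradients (Kakade, 2001). Stopping random walks at sampled nodes is used for Schur complements by Durfee et al. (2019). Preconditioning by a sketch whose size is the effective dimension appears in Avron et al. (2017) and Dereziński et al. (2025), and our sketch is based on the transform of Ailon and Chazelle (2006). The closest relative of our structural theorem that we know is the entrywise perturbation bound for Markov chains of O'Cinneide (1993). That bound limits the size of the worst response to a perturbation, whereas we need to limit the number of independent large responses.

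### 1.2 Outline

Section 2 defines the problem and the horizon. Section 3 proves the bound on the singular values for networks in which every edge loses a small fraction of its flow. Section 4 develops the algorithm for such networks. In Section 5, we remove the losses and obtain the main result, Theorem 5.2: on every directed graph, a maximum flow subject to $r$ packing constraints with $N$ non-zero coefficients, capacities included, can be approximated with high probability in $\varepsilon^{-2}rN\operatorname{polylog}(NUH/\varepsilon)$ operations. We then treat costs and constrained Markov decision processes. Table 1 summarizes the results.

## 2 Preliminaries

Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges, a source $s$, a sink $t\ne s$, and flow ratios $\alpha_e\in(0,1]$. Put $V':=V\setminus\{t\}$. For $x\in\mathbb R^E$, let $\operatorname{out}_x(v)$ and $\operatorname{in}_x(v)$ be the sums of $x$ over the outgoing edges $\delta^+(v)$ and the incoming edges $\delta^-(v)$. We write $\mathbf 1_v$ for a unit vector in $\mathbb R^{V'}$, with $\mathbf 1_t:=0$, and $\mathbf 1$ for the all-ones vector. Unmarked norms are Euclidean or spectral.

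Running times count arithmetic operations on real numbers, including comparisons and square roots. We do not analyze bit complexity.

**Definition 2.1 (Flow):**
A vector $x\geqslant0$ *respects the ratios* if $x_e\leqslant\alpha_e\operatorname{out}_x(v)$ for each $e=(v,w)$. It is a *flow* if, in addition, $\operatorname{in}_x(v)=\operatorname{out}_x(v)$ for all $v\notin\{s,t\}$. Its *value* is $\operatorname{in}_x(t)-\operatorname{out}_x(t)$. ◁

**Definition 2.2 (Maximum flow problem with packing constraints):**

INSTANCE: A network as above and a matrix $A\geqslant 0$ with $r$ non-zero rows $A_i$ and $N$ non-zero entries. For each edge $e$, one row is $x\mapsto x_e/u_e$, where $u_e\in\mathbb N_{>0}$ is the capacity. All ratios and all non-zero entries of $A$ lie in $[1/U,U]$, where $U\geqslant2$.

TASK: Find a flow $x$ of maximum value with $Ax\leqslant\mathbf 1$. ◁

With capacity rows only, we have $r=N=m$ and obtain the problem MFGPN of Holzhauser et al. (2017).

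**Definition 2.3 (Scheme):**
A *flow distribution scheme*, or *scheme*, is a vector $\beta$ with $0\leqslant\beta_e\leqslant\alpha_e$ and $\sum_{e\in\delta^+(v)}\beta_e=1$ for each $v\in V'$. The entry $(v,w)$ of the matrix $P_\beta\in\mathbb R^{V'\times V'}$ is the sum of $\beta_e$ over the edges from $v$ to $w$. ◁

**Lemma 2.4:**
Let $P$, $b$, and $y$ be non-negative with $y\geqslant b+P^Ty$. Then $y':=\sum_{k\geqslant0}(P^T)^kb$ satisfies $y'\leqslant y$ and $y'=b+P^Ty'$.

**Proof:** By induction, every partial sum is at most $y$. The series therefore converges, and the equation follows. □

**Assumption 2.5:** The sink has no outgoing edge. Each $v\in V'$ has a path to $t$ and satisfies $\sum_{e\in\delta^+(v)}\alpha_e\geqslant1$. ◁

To establish this in $\mathcal O(nm)$ time, delete the edges leaving $t$ and repeatedly delete nodes that violate the assumption. If $s$ is deleted, the optimum is zero.

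To see that these deletions are safe, take a feasible flow $x$ of value $F>0$. Put $y_v:=\operatorname{out}_x(v)$ and $\beta_e:=x_e/y_v$ for $e\in\delta^+(v)$, with $0/0:=0$. Then $y\geqslant F\mathbf 1_s+P_\beta^Ty$ on $V'$. Lemma 2.4 gives a flow $x'_e:=\beta_ey'_v\leqslant x_e$ of value $F$ that uses no edge leaving $t$ and whose support is reachable from $s$. No flow leaves the set of nodes that cannot reach $t$ within this support. By conservation, no flow enters it either, so it contains no node of the support. Hence no node used by $x'$ is ever deleted.

**Definition 2.6 (Horizon):**
A scheme defines a random walk that leaves $v$ along $e$ with probability $\beta_e$. The *horizon* $H$ is the minimum, over all schemes, of the largest expected number of steps from a node to $t$. ◁

We have $H\leqslant n$ if $G$ is acyclic or if all ratios are one. In general, the scheme

$$\beta^0_e:=\alpha_e\Big/\sum_{e'\in\delta^+(v)}\alpha_{e'}\qquad(e\in\delta^+(v))$$

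gives every edge probability at least $1/(mU)$, so $H\leqslant n(mU)^n$. Thus $\log H$ is always polynomial in the size of the input.

We use the following special case of Theorem 2 of Ahmadinejad et al. (2019), with the solver of Cohen et al. (2018) as its subroutine.

**Fact 2.7:**
Let $P\geqslant0$ be an $n\times n$ matrix with $m\geqslant n$ entries in its sparse representation and row sums at most one, and let $\gamma,\xi\in(0,1)$. Given $b$, one can find $y$ with $\|(I-\gamma P)y-b\|\leqslant\xi\|b\|$, with high probability, in $m\operatorname{polylog}\frac{m}{(1-\gamma)\xi}$ operations. The same holds with $P^T$ in place of $P$.

Residuals can be checked, so the failure probability can be reduced by repetition.

## 3 Structural Results

In Sections 3 and 4, every edge delivers only a fraction $\gamma<1$ of its flow, and every node has a positive supply. We keep Assumption 2.5, except that paths to $t$ are not needed.

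**Definition 3.1 (Lossy flow, free node, interior scheme):**
For $\gamma\in(0,1)$ and $b\in\mathbb R^{V'}_{>0}$, the set $\Omega$ of *lossy flows* consists of all $x\geqslant 0$ that respect the ratios and satisfy

$$\operatorname{out}_x(v)-\gamma\operatorname{in}_x(v)=b_v\qquad(v\in V').\tag{3.1}$$

A node $v$ and its outgoing edges are *free* if $\sum_{e\in\delta^+(v)}\alpha_e>1$. We denote the number of free nodes by $n_f$. A scheme is *interior* if $0<\beta_e<\alpha_e$ on all free edges. ◁

On the other edges, every scheme has $\beta_e=\alpha_e$. Schemes correspond bijectively to lossy flows through

$$y=(I-\gamma P_\beta^T)^{-1}b,\qquad x(\beta)_e=\beta_ey_v\quad(e\in\delta^+(v)).$$

Let $\mathcal A$ be the affine space defined by (3.1) and by $x_e=\alpha_e\operatorname{out}_x(v)$ on the edges that are not free. Fix an interior scheme $\beta$ with throughputs $y$ and lossy flow $x$. Every direction $\Delta$ parallel to $\mathcal A$ has a unique representation

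$$\Delta_e=x_e(\theta_v+z_e)\quad(e\in\delta^+(v)),\qquad\sum_{e\in\delta^+(v)}x_ez_e=0\quad(v\in V'),\tag{3.2}$$

where $z$ is supported on the free edges. Thus $z$ is the relative change of the scheme, and $\theta$ is the relative change of the throughputs. Equation (3.1) becomes

$$(I-\gamma P_\beta^T)(y\circ\theta)=\gamma\sum_ex_ez_e\mathbf 1_{\operatorname{head}(e)},\tag{3.3}$$

where $\circ$ is the entrywise product. Each admissible $z$ therefore determines a unique $\theta=:Mz$. We call $M$ the *sensitivity map* and regard its rows as linear forms on the space of admissible $z$.

To analyze $M$, we trace flow back to its origin. At a node $w$, the *backward walk* traverses an edge $e\in\delta^-(w)$ in reverse with probability $\gamma x_e/y_w$. It stops with the remaining probability $b_w/y_w$. For $S\subseteq V'$, let $h_S(w,a)$ be the probability that the backward walk from $w$ visits $a$ and visits no node of $S$ strictly earlier.

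**Lemma 3.2:**
For each $S\subseteq V'$, there is a decomposition $M=M'+M''$ such that $\operatorname{rank}M'\leqslant|S|$ and each row of $M''$ satisfies

$$\|M''_w\|^2\leqslant4\sum_{a\text{ free}}h_S(w,a).$$

**Proof:** For $w\in S$, put $M'_w:=M_w$ and $M''_w:=0$. Now let $w\in R:=V'\setminus S$. Give a directed walk the weight $\prod_e\gamma\beta_e$. Let $g(v)$ be the total weight of the walks from $v$ to $w$ that stay within $R$, so that $g=0$ outside $R$. Solving the equations of (3.3) that belong to $R$ expresses $\theta_w$ as a fixed linear combination of the values $\theta_v$ with $v\in S$, plus

$$M''_wz:=\frac1{y_w}\sum_ex_ez_e\,\gamma g(\operatorname{head}(e)).$$

Every row of $M':=M-M''$ thus lies in the span of the rows $M_v$ with $v\in S$, which proves the rank bound. By (3.2), we may subtract a constant at each node:

$$M''_wz=\frac1{y_w}\sum_{a\text{ free}}\ \sum_{e\in\delta^+(a)}x_ez_e\bigl(\gamma g(\operatorname{head}(e))-g(a)\bigr).$$

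We claim that

$$\sum_{e\in\delta^+(a)}x_e\,\bigl|\gamma g(\operatorname{head}(e))-g(a)\bigr|\leqslant2y_wh_S(w,a).\tag{3.4}$$

Splitting walks at their first visit to $a$ gives $g(v)=g_a(v)+q(v)g(a)$. Here, $g_a(v)$ is the weight of the walks counted in $g(v)$ that avoid $a$, and $q(v)\in[0,1]$ is the weight of the walks from $v$ within $R$ that end at their first visit to $a$. Hence

$$\gamma g(v)-g(a)=\gamma g_a(v)-(1-\gamma q(v))g(a)$$

is a difference of two non-negative terms. Average this identity over $v=\operatorname{head}(e)$ with the weights $\beta_e$, $e\in\delta^+(a)$, and let $c$ be the average of the first term. If $a\in S$, the second term is zero. If $a\in R$, the left-hand side averages to $-[a=w]$, so the second term averages to $c+[a=w]$. In both cases, the left-hand side of (3.4) is at most $y_a(2c+[a=w])$.

If $a=w$, then $c=0$ and $h_S(w,a)=1$, so (3.4) holds. Otherwise, $c$ is the weight of the walks from $a$ to $w$ that avoid $S\cup\{a\}$ after their first node. For each such walk, telescoping gives

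$$y_a\prod_e\gamma\beta_e=y_w\prod_e\frac{\gamma x_e}{y_{\operatorname{head}(e)}}.$$

The reversals of these walks are exactly the backward trajectories from $w$ that first meet $S\cup\{a\}$ in $a$. Thus $y_ac=y_wh_S(w,a)$, which proves (3.4).

It follows that $|M''_wz|\leqslant2\sum_{a\text{ free}}h_S(w,a)\max_{e\in\delta^+(a)}|z_e|$. The Cauchy–Schwarz inequality and $h_S^2\leqslant h_S$ complete the proof. □

Inequality (3.4) charges a node only for the probability that the walk visits it at all, however often the walk returns. This is why the next bound does not depend on the amount of recirculation.

**Theorem 3.3:**
Every row of $M$ has squared norm at most $4n_f$. For every $\pi\in(0,1]$, there is a random decomposition $M=M'+M''$ with

$$\mathbb E\operatorname{rank}M'\leqslant\pi n_f\qquad\text{and}\qquad\mathbb E\|M''_w\|^2\leqslant4/\pi\quad(w\in V').$$

In particular, the singular values of $M$ satisfy $\sigma_j(M)\leqslant8n/j$, independently of $\gamma$, $b$, and $\beta$.

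**Proof:** The first claim is Lemma 3.2 with $S=\emptyset$. For the second, put each free node into $S$ independently with probability $\pi$. Fix a trajectory of the backward walk and list its distinct free nodes in the order of their first visits. The $i$-th of them is preceded by no node of $S$ with probability $(1-\pi)^{i-1}$. Summing over $i$ gives $\mathbb E\sum_{a\text{ free}}h_S(w,a)\leqslant1/\pi$.

For the last claim, we may assume $j\leqslant n$. Take $\pi:=j/(4n)$. The quantity $\operatorname{rank}(M')/(\pi n)+\pi\|M''\|_F^2/(4n)$ has expectation at most two. Some outcome therefore has $\operatorname{rank}M'\leqslant j/2$ and $\|M''\|_F^2\leqslant32n^2/j$. For this outcome,

$$\sigma_j(M)^2\leqslant\sigma_{j-\operatorname{rank}M'}(M'')^2\leqslant\frac{\|M''\|_F^2}{j/2}\leqslant\frac{64n^2}{j^2}.\qquad\square$$

## 4 Lossy Networks

The algorithm handles lower bounds as well as upper bounds, so we formulate the problem with both.

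**Definition 4.1 (Lossy congestion problem):**

INSTANCE: A lossy network, an accuracy $\varepsilon\in(0,1]$, a matrix $A\geqslant0$ with $r$ non-zero rows and $N$ non-zero entries, and signs $\chi_i\in\{1,-1\}$. Put $\operatorname{cong}(x):=\max_i(A_ix)^{\chi_i}$. We are also given $\kappa\geqslant2$ such that

- $m$, $r$, $1/\varepsilon$, and $1/(1-\gamma)$ are at most $\kappa$,
- all ratios, supplies, and non-zero entries of $A$ lie in $[1/\kappa,\kappa]$, and
- $\min_\Omega\operatorname{cong}\geqslant1/\kappa$.

TASK: Find an interior scheme $\beta$ with $\operatorname{cong}(x(\beta))\leqslant(1+\varepsilon)\min_\Omega\operatorname{cong}$. ◁

The notation $\tilde{\mathcal O}$ hides powers of $\log\kappa$. "With high probability" means with probability at least $1-\kappa^{-C}$ for any fixed $C$. We assume that some edge is free, since otherwise there is only one scheme.

Let $\ell_1,\dots,\ell_\nu$ be the following linear forms: $x_e$ and $\alpha_e\operatorname{out}_x(v)-x_e$ for each free edge $e=(v,w)$, and $A_ix$ for each row. Put $L:=m+N$, so that $n_f\leqslant\nu\leqslant2L$. The points of $\mathcal A$ at which all $\ell_j$ are positive are exactly the lossy flows of interior schemes.

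We start from $x^0:=x(\beta^0)$. Every $x\in\Omega$ satisfies

$$\ell_j(x)\leqslant\kappa^6\ell_j(x^0),\qquad A_ix\leqslant\kappa^4,\qquad A_ix^0\geqslant\kappa^{-4}.\tag{4.1}$$

Indeed, all throughputs are at least $1/\kappa$, and their sum is at most $\|b\|_1/(1-\gamma)\leqslant\kappa^3$. If $\Sigma\leqslant m$ is the sum of the ratios at the tail of $e$, then $\beta_e\leqslant\Sigma\beta^0_e$ and $\beta^0_e\geqslant\kappa^{-2}$. Finally, $\alpha_e-\beta_e\leqslant\Sigma-1=(\Sigma/\alpha_e)(\alpha_e-\beta_e^0)$.

Let $p:=\lceil2\ln(2r)/\varepsilon\rceil\geqslant2$ and define

$$f(x):=\sum_i(A_ix)^{\chi_ip},\qquad\Phi(x):=-\sum_j\ln\ell_j(x),\qquad d(x):=\sum_j\frac{\ell_j(x)}{\ell_j(x^0)}.$$

Put $f^*:=\min_\Omega f\geqslant\kappa^{-p}$. It suffices to reach $f(x)\leqslant2f^*$, because $\operatorname{cong}^p\leqslant f\leqslant r\operatorname{cong}^p$ and $(2r)^{1/p}\leqslant1+\varepsilon$. We use powers instead of a logarithmic barrier for the capacities because they keep the total curvature small.

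We apply Newton's method on $\mathcal A$ to functions of the form

$$\Psi=p^2(\eta f+\Phi+cd),\qquad\eta\geqslant0,\quad0\leqslant c\leqslant1.$$

The Hessian of $\Psi$ defines the local norm

$$\|\Delta\|_x^2=p^2\sum_j\mu_j\left(\frac{\ell_j(\Delta)}{\ell_j(x)}\right)^2.$$

Here, $\mu_j=1$ for the forms of the edges, while the weight of row $i$ satisfies

$$1+\tfrac12p^2\eta(A_ix)^{\chi_ip}\leqslant\mu_i\leqslant1+2p^2\eta(A_ix)^{\chi_ip}.\tag{4.2}$$

The *decrement* $\lambda(x)$ is the dual norm $\|\nabla\Psi(x)\|_x^*$.

The function $g(u)=\eta u^{\pm p}-\ln u$ satisfies $g''\geqslant u^{-2}$ and $|g'''|\leqslant(p+2)g''/u\leqslant2p(g'')^{3/2}$. Hence $\Psi$ is standard self-concordant, and the following estimates apply (Nesterov, 2004, Section 4.1).

**Fact 4.2:**
Let $\lambda=\lambda(x)<1$.

1. The minimizer of $\Psi$ is within $\|\cdot\|_x$-distance $\lambda/(1-\lambda)$ of $x$.
2. The Newton iterate is at distance $\lambda$ from $x$ and has decrement at most $(\lambda/(1-\lambda))^2$.
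3. If $\|x'-x\|_x\leqslant\varrho<1$, then $x'$ lies in the domain, the local norms at $x$ and $x'$ differ by a factor of at most $1/(1-\varrho)$, and $\lambda(x')\leqslant(\lambda+\frac{\varrho}{1-\varrho})/(1-\varrho)$.

In the situation of part 3, each $\ell_j$ changes by a fraction of at most $\varrho/p$. Therefore

$$(1-\varrho)f(x)\leqslant f(x')\leqslant f(x)/(1-\varrho).\tag{4.3}$$

### 4.1 Newton Steps

Fix an interior scheme. For each free edge, put $\phi_e:=1-\beta_e/\alpha_e\in(0,1)$ and substitute $z_e=\phi_e\zeta_e$ in (3.2). The directions $\Delta$ then correspond bijectively to the vectors of

$$Z:=\Bigl\{\zeta:\ \sum_{e\in\delta^+(v)}\beta_e\phi_e\zeta_e=0\text{ for each free }v\Bigr\}.$$

The orthogonal projection onto $Z$ takes $\mathcal O(m)$ operations. Define $B\colon Z\to\mathbb R^\nu$ by $(B\zeta)_j:=\sqrt{\mu_j}\,\ell_j(\Delta)/\ell_j(x)$, so that $\|\Delta\|_x=p\|B\zeta\|$.

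**Lemma 4.3:**
Let $W\geqslant\sum_j\mu_j$. Then

1. $B^TB\succeq\frac12I$,
2. $|\ell_j(\Delta)|/\ell_j(x)\leqslant3\sqrt\nu\,\|\zeta\|$ for each $j$, and so $\|B\|^2\leqslant9\nu W$, and
3. $\displaystyle\sum_i\frac{\sigma_i(B)^2}{\sigma_i(B)^2+W}\leqslant11\sqrt\nu$.

**Proof:** The relative changes of the two forms of a free edge $e=(v,w)$ are

$$\theta_v+\phi_e\zeta_e\qquad\text{and}\qquad\theta_v-(1-\phi_e)\zeta_e.$$

Their difference is $\zeta_e$, so the sum of their squares is at least $\zeta_e^2/2$. This proves part 1.

The relative change of $A_ix$ is a convex combination of the values $\Delta_e/x_e$. Each $\ell_j(\Delta)/\ell_j(x)$ is therefore a convex combination of entries of $\theta=M(\phi\circ\zeta)$, plus a linear form in $\zeta$ of norm at most one. Since $\|\phi\circ\zeta\|\leqslant\|\zeta\|$, part 2 follows from the first claim of Theorem 3.3.

The random decomposition of $M$ gives $B=B'+B''$, where $B'$ is the contribution of $M'$. We have $\mathbb E\operatorname{rank}B'\leqslant\pi n_f$. By the convexity of the squared norm, we also have $\mathbb E\|B''\|_F^2\leqslant W(8/\pi+2)\leqslant10W/\pi$. The squares of all but the largest $\operatorname{rank}B'$ singular values of $B$ sum to at most $\|B''\|_F^2$. Taking expectations, we obtain for every $\Lambda>0$ that

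$$\sum_i\frac{\sigma_i(B)^2}{\sigma_i(B)^2+\Lambda}\leqslant\pi n_f+\frac{10W}{\pi\Lambda}.\tag{4.4}$$

The choice $\Lambda=W$ and $\pi=\nu^{-1/2}$ proves part 3. □

The algorithm stores only the scheme. Its lossy flow is defined implicitly and satisfies (3.1) exactly, so errors of the linear solver never cause infeasibility.

**Lemma 4.4:**
Let $\beta$ be an interior scheme with $\lambda(x(\beta))\leqslant1/5$, and let $W$ satisfy $\sum_j\mu_j\leqslant W\leqslant\kappa^{\mathcal O(1)}$. With high probability, we can compute an interior scheme $\beta'$ with $\lambda(x(\beta'))\leqslant1/10$ in $\tilde{\mathcal O}(L\sqrt W)$ operations.

**Proof:** Write the derivative of $\Psi$ in the direction $\Delta$ as $p^2g^TB\zeta$, where $g_j$ collects the terms that depend on $\ell_j$. By (4.1) and (4.2), we have $\|g\|\leqslant\kappa^{\mathcal O(1)}$. With $K:=B^TB$, the Newton direction is $\zeta^*=-K^{-1}B^Tg$. It satisfies $p\|B\zeta^*\|\leqslant1/5$, and hence $\|\zeta^*\|<1/7$.

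*Products.* By (3.3), a product with $B$ or $B^T$ requires $\mathcal O(L)$ operations and one solve with $I-\gamma P_\beta^T$ or its transpose. The inverse of this matrix has norm $\kappa^{\mathcal O(1)}$, and $y\geqslant1/\kappa$. Fact 2.7 thus gives $y$, and with it all $\ell_j(x)$ and $\mu_j$, to any inverse polynomial relative accuracy. Consequently, for $\xi=\kappa^{-C}$ with any fixed $C$, a product can be computed in $\tilde{\mathcal O}(L)$ operations with error at most $\xi$ times the norm of its argument.

*The preconditioner.* Append zero rows to $B$ until their total number $\nu'<2\nu$ is a power of two. The matrix $R:=B(WI+K)^{-1/2}$ satisfies $\|R\|\leqslant1$ and, by Lemma 4.3, $\|R\|_F^2\leqslant11\sqrt\nu$. Let $\Gamma$ be the $k\times\nu'$ matrix that multiplies the coordinates by independent random signs, applies the orthogonal Walsh–Hadamard transform, samples $k$ coordinates uniformly with replacement, and scales by $\sqrt{\nu'/k}$.

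For independent signs and fixed vectors $v_j$, Pinelis (1994) gives

$$\Pr\Bigl[\bigl\|\textstyle\sum_j\pm v_j\bigr\|\geqslant u\Bigr]\leqslant2\exp\Bigl(-u^2\big/\bigl(2\textstyle\sum_j\|v_j\|^2\bigr)\Bigr).$$

With high probability, all rows of $R$ therefore have squared norm $\mathcal O(\sqrt\nu\log\kappa/\nu')$ after the transform. Given this event, $R^T\Gamma^T\Gamma R$ is a sum of independent positive semidefinite matrices of norm at most $\varrho=\mathcal O(\sqrt\nu\log\kappa/k)$, and its mean is $R^TR\preceq I$. By the matrix Bernstein inequality (Tropp, 2012), it deviates from its mean by more than $1/2$ with probability at most $2\nu\exp(-1/(10\varrho))$.

Choose $k=\Theta(\sqrt\nu\log^2\kappa)$ and put $D:=\Gamma B$ and $Q:=WI+D^TD$. With high probability,

$$\tfrac12(WI+K)\preceq Q\preceq\tfrac32(WI+K).$$

Since $K\preceq WI+K\preceq3WK$, the eigenvalues of $Q^{-1}K$ lie in $[1/(5W),\,2]$. Moreover,

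$$Q^{-1}=W^{-1}\bigl(I-D^T(WI+DD^T)^{-1}D\bigr).$$

We form the $k\times k$ matrix $WI+DD^T$ with $2k$ products and fast transforms, and we invert it in $\mathcal O(k^3)$ operations. This costs $\tilde{\mathcal O}(L\sqrt\nu)$ in total, which is within the claimed bound since $W\geqslant\nu$. Afterwards, an application of $Q^{-1}$ costs $\tilde{\mathcal O}(L+k^2)=\tilde{\mathcal O}(L)$. All matrices involved have norm $\kappa^{\mathcal O(1)}$, and $WI+DD^T\succeq I$. Inexact products therefore cause an error of at most $\xi\kappa^{\mathcal O(1)}$ times the norm of the argument.

*The iteration.* Put $l:=1/(5W)$, $\rho:=(\sqrt2-\sqrt l)/(\sqrt2+\sqrt l)$, and $\tau:=4/(\sqrt2+\sqrt l)^2$. Starting from $\zeta_{-1}=\zeta_0=0$, we run the iteration of Polyak (1964),

$$\zeta_{i+1}=\zeta_i-\tau Q^{-1}(K\zeta_i+B^Tg)+\rho^2(\zeta_i-\zeta_{i-1}).$$

The map $Q^{-1}K$ is self-adjoint in the inner product of $Q$. For each of its eigenvalues $\vartheta$, we have $|1+\rho^2-\tau\vartheta|\leqslant2\rho$, so both characteristic roots of the error recurrence have modulus $\rho$. In the norm of $Q$, the initial error is thus multiplied by at most $(2i+1)\rho^i$ in $i$ steps. An error made $i$ steps ago is multiplied by at most $(i+1)\rho^i$, and these factors sum to $(1-\rho)^{-2}=\mathcal O(W)$.

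The error made in step $i$ is at most $\xi\kappa^{\mathcal O(1)}(1+\|\zeta_i\|)$. For sufficiently large $C$, induction shows that the iterates stay bounded by a fixed power of $\kappa$. After $\mathcal O(\sqrt W\log\kappa)$ steps, we obtain $\zeta\in Z$ with $p\|B(\zeta-\zeta^*)\|\leqslant1/200$.

*The new scheme.* Let $\Delta$ be the exact direction that belongs to $\zeta$. On the free edges, the scheme of $x+\Delta$ is

$$\beta_e\Bigl(1+\frac{\phi_e\zeta_e}{1+\theta_v}\Bigr).$$

Here $|\zeta_e|\leqslant1/6$. Also $|\theta_v|\leqslant1/9$, since $\theta_v$ is a convex combination of relative changes of forms $\ell_j$. We define $\beta'$ by the same formula, with an approximation of $\theta_v$ that has error at most $\xi$. Since $\zeta\in Z$, its entries still sum to one at each node.

On the segment between these two schemes, $\beta_e$ and $\alpha_e-\beta_e$ stay within a factor of two of their old values. The segment is therefore interior, and its velocity in the local $\zeta$-coordinates is $\mathcal O(\xi)$. By part 2 of Lemma 4.3, each $\ln\ell_j$ varies by $\mathcal O(\sqrt\nu\xi)$ along it. For large $C$, this gives $\|x(\beta')-(x+\Delta)\|_x\leqslant1/200$.

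Thus $x(\beta')$ is within $\|\cdot\|_x$-distance $1/100$ of the exact Newton iterate, and within distance $1/80$ in the local norm of that iterate. The iterate has decrement at most $1/16$, so Fact 4.2 yields $\lambda(x(\beta'))<1/10$. □

### 4.2 Following the Central Path

We call an application of Lemma 4.4 a *step*. Between two steps, we may change $\Psi$ as long as the decrement grows by at most $1/10$.

**Theorem 4.5:**
The lossy congestion problem can be solved with high probability in $\tilde{\mathcal O}(\nu L/\varepsilon^2)$ operations.

**Proof:** The algorithm first moves to the minimizer of $\Phi$ and then increases $\eta$.

*First phase.* Let $\eta=0$, so that we can take $W=\nu$. The point $x^0$ minimizes $\Psi$ for $c=1$. By the Cauchy–Schwarz inequality, $\|p^2\nabla\Phi\|^*_x\leqslant p\sqrt\nu$. At a point with decrement at most $1/10$, we thus have $\|p^2c\nabla d\|_x^*\leqslant p\sqrt\nu+1/10$. We may therefore multiply $c$ by $1-1/(20p\sqrt\nu)$ before each step.

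By (4.1), we also have $\|p^2c\nabla d\|^*_x\leqslant cp\sqrt\nu\kappa^6$. This is at most $1/10$ after $\mathcal O(p\sqrt\nu\log\kappa)$ steps. We then set $c:=0$ and make one more step, which yields a point $\hat x$. This phase costs $\tilde{\mathcal O}(p\nu L)$ operations.

The minimizer $x^c$ of $\Phi$ satisfies $\sum_j\ell_j(x^0)/\ell_j(x^c)=\nu$, and so $\ell_j(x^c)\geqslant\ell_j(x^0)/\nu$. Together with (4.1), (4.3), and Fact 4.2, this shows that $f(\hat x)\leqslant\kappa^{\mathcal O(p)}$.

*Second phase.* The lower bound in (4.2) and the Cauchy–Schwarz inequality give

$$\|p^2\eta\nabla f(x)\|_x^*\leqslant p\sqrt{2\eta f(x)}.\tag{4.5}$$

Increasing $\eta$ increases the Hessian and so does not increase dual norms. We may thus set $\eta_0:=1/(400p^2f(\hat x))$ and make a step, which yields a point $x_0$. Given $x_k$ and $\eta_k$, put $a_k:=\eta_kf(x_k)$. If $a_k\geqslant4\nu$, we stop. Otherwise, we set

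$$h_k:=\min\Bigl\{1,\frac1{20p\sqrt{a_k}}\Bigr\},\qquad\eta_{k+1}:=(1+h_k)\eta_k.$$

By (4.5), the decrement stays below $1/5$, and a step yields $x_{k+1}$. The constants leave room for the inverse polynomial relative error with which $f$ is evaluated.

*Correctness.* Let $\bar x_\eta$ minimize $\eta f+\Phi$, and let $x^*$ minimize $f$ on $\Omega$. Convexity and the optimality of $\bar x_\eta$ give

$$\eta\bigl(f^*-f(\bar x_\eta)\bigr)\geqslant-\nabla\Phi(\bar x_\eta)^T(x^*-\bar x_\eta)=\sum_j\Bigl(\frac{\ell_j(x^*)}{\ell_j(\bar x_\eta)}-1\Bigr)\geqslant-\nu.$$

At termination, Fact 4.2 and (4.3) yield $\frac89f(x_k)\leqslant f^*+\nu/\eta_k\leqslant f^*+\frac14f(x_k)$. Hence $f(x_k)\leqslant2f^*$.

*Running time.* Suppose that the algorithm does not stop for $k=0,\dots,T-1$. All sums below range over these $k$. We have $\eta_T\leqslant8\nu/f^*$, so $\eta_T/\eta_0\leqslant\kappa^{\mathcal O(p)}$ and

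$$\sum_kh_k=\mathcal O(p\log\kappa).\tag{4.6}$$

Let $\psi(\eta):=\min(\eta f+\Phi)$. The point $x_k$ has decrement at most $1/5$ for $\eta_{k+1}$. Fact 4.2 and (4.3) therefore give

$$\psi(\eta_{k+1})-\psi(\eta_k)\geqslant(\eta_{k+1}-\eta_k)f(\bar x_{\eta_{k+1}})\geqslant\tfrac34h_ka_k.$$

By (4.1), $\psi(\eta_0)\geqslant\Phi(x^0)-6\nu\ln\kappa$. For an upper bound on $\psi(\eta_T)$, consider $x':=(1-\tau)x^*+\tau x^0$ with $\tau:=1/(2p\kappa^6)$. The rows with $\chi_i=1$ have $p$-norm at most $(f^*)^{1/p}+\tau\kappa^5\leqslant(1+\frac1{2p})(f^*)^{1/p}$ at $x'$. The other rows contribute at most $(1-\tau)^{-p}f^*\leqslant2f^*$ to $f(x')$. Thus $f(x')\leqslant4f^*$, and

$$\psi(\eta_T)\leqslant32\nu+\Phi(x^0)+\nu\ln(1/\tau).$$

It follows that $\sum_kh_ka_k=\mathcal O(\nu\log\kappa)$. If $h_k<1$, then $1/h_k=400p^2h_ka_k$, and the number of indices with $h_k=1$ is bounded by (4.6). Therefore

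$$\sum_k\frac1{h_k}=\mathcal O(p^2\nu\log\kappa),\qquad T\leqslant\Bigl(\sum_kh_k\sum_k\frac1{h_k}\Bigr)^{1/2}=\mathcal O(p^{3/2}\sqrt\nu\log\kappa).$$

By (4.2), step $k$ can use a value $W_k=\mathcal O(\nu+p^2a_k)$, so $\sqrt{W_k}=\mathcal O(\sqrt\nu+1/h_k)$. Hence $\sum_k\sqrt{W_k}=\mathcal O(p^2\nu\log\kappa)$. Lemma 4.4 and a union bound over all steps complete the proof. □

## 5 General Graphs

### 5.1 Maximum Flows

We return to Definition 2.2 under Assumption 2.5. The idea is to give every node a tiny supply and to choose losses that are smaller still. The lossy flow on a scheme then dominates the true flow on that scheme. The right parameters depend on the horizon, which we estimate first.

**Lemma 5.1:**
With high probability, a number $\hat H\in[H,8nH]$ can be computed in $m^2\operatorname{polylog}(mUH)$ operations.

**Proof:** For $\gamma=1-2^{-2^i}$, $i=0,1,\dots$, apply Theorem 4.5 with $b=\mathbf 1$, $\varepsilon=1$, and the single row $\sum_ex_e$ with sign $1$. The optimum lies in $[1,nH]$, so the returned scheme $\beta$ has total flow $X\leqslant2nH$. Compute $\tilde X\in[X,2X]$ by Fact 2.7, and stop if $(1-\gamma)\tilde X\leqslant1/2$. This happens at the latest when $1/(1-\gamma)$ first reaches $8nH$.

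At that point, $y-P_\beta^Ty=\mathbf 1-(1-\gamma)P_\beta^Ty\geqslant\frac12\mathbf 1$. Lemma 2.4 gives $\sum_k(P_\beta^T)^k\mathbf 1\leqslant2y$. The entries on the left add up to the sum, over all starting nodes, of the expected number of steps to $t$. Hence $H\leqslant2X$, and $\hat H:=2\tilde X$ is as required. □

**Theorem 5.2:**
Let an instance of Definition 2.2 on an arbitrary directed graph be given, let $H$ be its horizon after the preprocessing of Section 2, and let $\varepsilon\in(0,1)$. With high probability, a flow $x$ with $Ax\leqslant\mathbf 1$ and at least $1-\varepsilon$ times the maximum value can be computed in

$$\frac{rN}{\varepsilon^2}\operatorname{polylog}\frac{NUH}{\varepsilon}$$

arithmetic operations. In particular, MFGPN can be approximated in $\varepsilon^{-2}m^2\operatorname{polylog}(mUH/\varepsilon)$ operations.

**Proof:** Let all signs be $1$, and let $c^*$ be the least congestion of a flow of value one. The maximum flow value is $1/c^*$. Some edge leaving $s$ carries at least $1/m$, so $c^*\geqslant1/(mU)$. A scheme that attains the horizon gives $c^*\leqslant UH$. Compute $\hat H$ by Lemma 5.1 and put

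$$b_0:=\frac{\varepsilon}{nmU^2\hat H},\qquad b:=\mathbf 1_s+b_0\mathbf 1,\qquad X:=4mU^2\hat H,\qquad\gamma:=1-\frac{b_0}X.$$

Every lossy flow also has congestion at least $1/(mU)$. We thus have an instance of Definition 4.1 with $\kappa=(NUH/\varepsilon)^{\mathcal O(1)}$, $\nu\leqslant3r$, and $L\leqslant2N$.

To bound its optimum, take a flow of value one with congestion $c^*$. In addition, route the supplies $b_0\mathbf 1$ without losses along a scheme that attains the horizon. The sum respects the ratios and has congestion at most $c^*+Ub_0nH\leqslant(1+\varepsilon)c^*$. By Lemma 2.4, it dominates the lossy flow of its own scheme. Theorem 4.5 therefore returns an interior scheme $\beta$ with

$$\operatorname{cong}(x(\beta))\leqslant(1+\varepsilon)^2c^*\leqslant4UH.$$

The capacity rows imply $\sum_ex(\beta)_e\leqslant X$. The throughputs $y$ of $x(\beta)$ hence satisfy

$$y-P_\beta^Ty=b-(1-\gamma)P_\beta^Ty\geqslant b-b_0\mathbf 1=\mathbf 1_s.$$

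By Lemma 2.4, the flow $w_\beta$ of value one on $\beta$, which has neither losses nor additional supplies, satisfies $w_\beta\leqslant x(\beta)$.

Use Fact 2.7 to compute $\tilde c$ with $\operatorname{cong}(x(\beta))\leqslant\tilde c\leqslant(1+\varepsilon)\operatorname{cong}(x(\beta))$. Then $w_\beta/\tilde c$ satisfies all constraints exactly, and its value is at least $(1+\varepsilon)^{-3}/c^*$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the claimed guarantee.

The pair $(\beta,1/\tilde c)$ describes this flow completely. To list its edge values exactly, solve the non-singular system $(I-P_\beta^T)y'=\mathbf 1_s$ by conjugate gradients on the normal equations. This takes $\mathcal O(nm)$ further arithmetic operations. □

**Remark 5.3:** The bound improves on denser graphs. Let $\max\{n_f,\nu^{1/3}\}\leqslant\bar n\leqslant\nu$. With $\Lambda=W\sqrt{\bar n/\nu}$ and $\pi=\nu^{1/4}\bar n^{-3/4}$, the right-hand side of (4.4) is at most $11(\nu\bar n)^{1/4}\leqslant11\sqrt\Lambda$. Replacing $W$ by $\Lambda$ in the preconditioner and in the iteration of Lemma 4.4, and shrinking the sketch accordingly, reduces the cost of a step to $\tilde{\mathcal O}(L\sqrt\Lambda)$. For MFGPN without parallel edges, the factor $m^2$ in Theorem 5.2 thus becomes $m^{7/4}n^{1/4}$. ◁

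### 5.2 Costs and Constrained Markov Decision Processes

A budget is one more packing constraint, which leads to the following result.

**Corollary 5.4:**
Consider MFGPN with edge costs in $\{1,\dots,U\}$. Suppose that a feasible flow of a given value $F\in\mathbb N_{>0}$ exists, and let $C^*$ be the least cost of such a flow. With high probability, a feasible flow with value at least $(1-\varepsilon)F$ and cost at most $C^*$ can be computed in $\varepsilon^{-2}m^2\operatorname{polylog}(mUH/\varepsilon)$ operations.

**Proof:** We have $1\leqslant C^*\leqslant mU^2$. For a budget $C$, add the constraint that the cost is at most $C$ and apply Theorem 5.2. Accept $C$ if the returned value is at least $(1-\varepsilon)F$. Every $C\geqslant C^*$ is accepted. Binary search over the powers of $1+\varepsilon$ in $[1,2mU^2]$ therefore finds an accepted budget $C\leqslant(1+\varepsilon)C^*$. Divide its flow by $1+\varepsilon$, and replace $\varepsilon$ by $\varepsilon/2$. □

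A discounted Markov decision process is already a lossy network. The *occupation measure* $q$ of a policy assigns to each state–action pair its expected discounted number of uses.

**Corollary 5.5:**
Consider a Markov decision process with $J$ state–action pairs, $m$ non-zero transition probabilities, a given initial distribution, and discount factor $\gamma_0\in(0,1)$. Let $r$ constraints of the form $A_iq\leqslant1$ or $A_iq\geqslant1$ be given, with non-negative coefficients of which $N$ are non-zero. Let all non-zero coefficients and transition probabilities lie in $[1/U,U]$. If some policy satisfies all constraints, then a stationary randomized policy that satisfies each of them up to $\varepsilon$ can be found with high probability in

$$\frac{(J+r)(m+N)}{\varepsilon^2}\operatorname{polylog}\frac{(m+N)U}{(1-\gamma_0)\varepsilon}$$

operations.

**Proof:** Connect each state to one node per action by an edge of ratio one. Connect each action node to its successor states, with the transition probabilities as ratios. Add an isolated sink and put $\gamma:=\sqrt{\gamma_0}$. Schemes are then exactly the stationary randomized policies, and these attain all occupation measures (Puterman, 1994). If the initial distribution is used as the supply, the flow on the edges from states to actions is $q$.

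Add the supply $\varepsilon(1-\gamma)/(4U|V'|)$ at every node. For every scheme, this raises each $A_ix$ by an amount in $[0,\varepsilon/4]$. Give upper bounds the sign $1$ and lower bounds the sign $-1$. Finally, add the row $(1-\gamma)\sum_ex_e/\|b\|_1$, which is identically one on $\Omega$.

The minimum congestion now lies in $[1,1+\varepsilon/4]$, and $\nu\leqslant2J+r+1$. Apply Theorem 4.5 with accuracy $\varepsilon/4$. The resulting policy satisfies $A_iq\leqslant(1+\varepsilon/4)^2\leqslant1+\varepsilon$ for the upper bounds and $A_iq\geqslant(1+\varepsilon/4)^{-2}-\varepsilon/4\geqslant1-\varepsilon$ for the lower bounds. □

## 6 Conclusion

The quadratic running time known for acyclic generalized processing networks extends to all directed graphs, at the price of randomization and of factors polylogarithmic in the input numbers and the horizon. The reason is structural. However often flow circulates, only $\mathcal O(n/\sigma)$ independent changes of a scheme are amplified by a factor of $\sigma$ or more.

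| Problem | Earlier bound, acyclic graphs | This paper, arbitrary graphs |
|---|---|---|
| Maximum flow | $\mathcal O(\varepsilon^{-2}m^2\log m)$ | **Theorem 5.2:** $\tilde{\mathcal O}(m^2/\varepsilon^2)$ |
| With packing constraints | $\mathcal O(\varepsilon^{-2}rN\log r)$ | **Theorem 5.2:** $\tilde{\mathcal O}(rN/\varepsilon^2)$ |
| Positive costs, value $(1-\varepsilon)F$ | $\mathcal O(\varepsilon^{-2}m^2\log m)$ per budget | **Corollary 5.4:** $\tilde{\mathcal O}(m^2/\varepsilon^2)$ |

Table 1: Summary of the results. The new bounds are randomized and hide powers of $\log(NUH/\varepsilon)$.

Our algorithm is neither combinatorial nor strongly polynomial, and its bound is not nearly quadratic if the horizon is exponential. We do not know whether the dependence on $H$ can be removed at no further cost. A polylogarithmic dependence on $1/\varepsilon$ appears harder to obtain: by Schaefer's reduction (Holzhauser, 2016, Theorem 6.15), it would solve all sparse packing LPs to high accuracy in nearly quadratic time.

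## References

- Ahmadinejad, A., Jambulapati, A., Saberi, A., Sidford, A. (2019). Perron–Frobenius theory in nearly linear time. SODA; arXiv:1810.02348.
- Ailon, N., Chazelle, B. (2006). Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. STOC.
- Avron, H., Clarkson, K., Woodruff, D. (2017). Sharper bounds for regularized data fitting. APPROX/RANDOM.
- van den Brand, J., Lee, Y. T., Liu, Y. P., Saranurak, T., Sidford, A., Song, Z., Wang, D. (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. STOC.
- Cohen, M., Kelner, J., Kyng, R., Peebles, J., Peng, R., Rao, A., Sidford, A. (2018). Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS.
- Cohen, M., Lee, Y. T., Song, Z. (2019). Solving linear programs in the current matrix multiplication time. STOC.
- Daitch, S., Spielman, D. (2008). Faster approximate lossy generalized flow via interior point algorithms. STOC.
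- Dereziński, M., Musco, C., Yang, J. (2025). Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. SODA.
- Durfee, D., Gao, Y., Goranci, G., Peng, R. (2019). Fully dynamic spectral vertex sparsifiers and applications. STOC.
- Garg, N., Könemann, J. (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. SIAM J. Comput. 37.
- Graur, A., Sidford, A., Tu, T.-W. (2026). Randomization for faster exact optimization of discounted Markov decision processes. arXiv:2606.05110.
- Holzhauser, M. (2016). *Generalized Network Improvement and Packing Problems.* Springer.
- Holzhauser, M., Krumke, S. O. (2016). A generalized approximation framework for fractional network flow and packing problems. arXiv:1612.05474.
- Holzhauser, M., Krumke, S. O., Thielen, C. (2017). Maximum flows in generalized processing networks. J. Comb. Optim. 33.
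- Jiang, S., Song, Z., Weinstein, O., Zhang, H. (2021). A faster algorithm for solving general LPs. STOC.
- Kakade, S. (2001). A natural policy gradient. NIPS.
- Koene, J. (1982). *Minimal Cost Flow in Processing Networks: A Primal Approach.* PhD thesis, Eindhoven.
- Kyng, R., Zhang, P. (2017). Hardness results for structured linear systems. FOCS.
- Li, Y., Tang, J., Fang, C. (2026). Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390.
- Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization.* Kluwer.
- O'Cinneide, C. (1993). Entrywise perturbation theory and error analysis for Markov chains. Numer. Math. 65.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. 22.
- Polyak, B. (1964). Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys. 4.
- Puterman, M. (1994). *Markov Decision Processes.* Wiley.
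- Schaefer, A. (1978). *Netze mit Verteilungsfaktoren.* Cited after Holzhauser (2016).
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12.
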